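# Lifting Point-to-Subspace Query in ℓ¹: Lower Bounds for Low-Error Feature Maps and for Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Zhang and Wright reduce nearest subspace search in $\ell^1$ to small linear programs, one per subspace. We ask whether these programs can be removed, as they can in $\ell^2$: *can queries and subspaces be mapped separately to short vectors whose inner products identify the nearer of two subspaces, whenever the two distances differ by a factor $\eta$?* For $r$-dimensional subspaces of $\mathbb R^D$ with $D\ge 5r/4$, we prove that such vectors need at least $(r/k)^k$ coordinates, provided $r\ge C\eta^2k\log(2k)$ and the failure probability is at most $r^{-Ck}$. The maps may be random, nonlinear and discontinuous. For error-free maps with $\eta\ge2$ and $D\le2r$, the bound is tight up to a logarithm in the exponent, and polynomial dimension is possible exactly when $\eta=\Omega(\sqrt r)$. A corresponding bound holds for point-to-subspace hashing. Feature maps with constant failure probability are not covered.

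## 1 Introduction

In many recognition tasks each class is modeled by a low-dimensional subspace, and a test image is assigned to the closest model. Occlusions and shadows make the $\ell^1$ distance

$$\operatorname{dist}(q,\mathcal S)=\min_{v\in\mathcal S}\|q-v\|_1$$

a natural choice. This leads to the problem studied by Sun, Zhang and Wright [16, 17].

**Problem 1 (Nearest Subspace Search in $\ell^1$).** *Preprocess $r$-dimensional subspaces $\mathcal S_1,\dots,\mathcal S_n\subset\mathbb R^D$ so that, on receiving $q\in\mathbb R^D$, one can find the index minimizing $\operatorname{dist}(q,\mathcal S_i)$.*

Suppose the two smallest distances differ by a factor $\eta>1$. They show that, for fixed $\alpha<1-1/\eta$, a Cauchy projection to dimension $O((r\log n)^{1/\alpha})$ preserves the answer with constant probability. Taking $O(\log(1/\delta))$ trials and checking the candidates reduces the failure probability to $\delta$. Every trial still solves $n$ linear programs.

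**Lifting in $\ell^2$.** The Euclidean problem needs no optimization at query time. If $\Pi_{\mathcal S}$ is the orthogonal projector onto $\mathcal S$, the squared distance equals $\langle qq^\top,I-\Pi_{\mathcal S}\rangle$. Thus $O(D^2)$ features turn subspace search into inner product search, with no error and no gap assumption. This identity underlies the point-search and hashing methods of [3, 9]. Sun, Zhang and Wright remark that these particular methods do not carry over to $\ell^1$. It remains conceivable that other features would work, especially given a large gap.

**Problem 2 (Main, Lifting in $\ell^1$).** *Find the least $d$ for which there are maps $q\mapsto f(q)\in\mathbb R^d$ and $\mathcal S\mapsto g(\mathcal S)\in\mathbb R^d$ such that the scores $\langle f(q),g(\mathcal S)\rangle$ correctly order any two subspaces whose $\ell^1$ distances from $q$ differ by a factor at least $\eta$.*

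**The Price of Removing the Linear Programs.** We show that for every fixed gap the answer is at least $\exp(\Omega(r/\log r))$, already when $D=\lceil5r/4\rceil$. The dimension stays superpolynomial until the gap reaches order $\sqrt r$. Since the obstruction appears at $D=O(r)$, reducing the ambient dimension first cannot avoid it.

## 2 Limits of Lifting and Theoretical Analysis

We consider every algorithm of the following form.

> **Input:** subspaces $\mathcal S_1,\dots,\mathcal S_n$ and a query $q$.
>
> **Preprocessing:** Draw a pair of maps $(f,g)$ into $\mathbb R^d$, independently of the input. Store $g(\mathcal S_1),\dots,g(\mathcal S_n)$.
>
> **Test:** Return the index minimizing $\langle f(q),g(\mathcal S_i)\rangle$.

The maps are jointly Borel in their argument and a random seed in $[0,1]$, and are otherwise arbitrary. In particular, they may begin with any number of Cauchy projections. Independence from the input matters: a map $f$ that knew the database could simply encode the answer.

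Call a triple $(q,\mathcal S,\mathcal S')$ *$\eta$-separated* if $\operatorname{dist}(q,\mathcal S')$ is positive and at least $\eta\operatorname{dist}(q,\mathcal S)$. Call it *well-conditioned* if $\operatorname{dist}(q,\mathcal S')\ge r^{-8}\|q\|_1$. The pair $(f,g)$ is an *$(\eta,\delta)$-lift* if every $\eta$-separated triple satisfies

$$\mathbb P\big[\langle f(q),g(\mathcal S)\rangle<\langle f(q),g(\mathcal S')\rangle\big]\ge1-\delta. \tag{1}$$

This asks only for success on each fixed instance with $n=2$.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\eta>1$ and $D\ge5r/4$, and let $k\ge1$ be an integer such that*

$$r\ge C_0\eta^2k\log(2k),\qquad \delta\le r^{-C_0k}.$$

*Then every $(\eta,\delta)$-lift for $r$-dimensional subspaces of $\mathbb R^D$ has $d\ge(r/k)^k$. This holds even if (1) is required only for well-conditioned triples.*

In the other direction, Barvinok's polynomial approximation of norms [1, 2] gives a lift.

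**Proposition 4.** *For $\eta\ge2$ there is an $(\eta,0)$-lift with $d\le\eta^{4\lceil9D/\eta^2\rceil}$.*

**Corollary 5.** *Let $5r/4\le D\le2r$, $\eta\ge2$ and $\kappa=r/\eta^2$. Let $d_\star$ be the least dimension of an $(\eta,0)$-lift. If $\kappa$ exceeds an absolute constant, then*

$$\eta^{\,\Omega(\kappa/\log\kappa)}\le d_\star\le\eta^{\,O(\kappa)}.$$

*Moreover, as $r\to\infty$, $d_\star$ is polynomially bounded in $r$ if and only if $\eta=\Omega(\sqrt r)$.*

Two points about the failure probability deserve mention. 1) For fixed $\eta$, large $r$ and $e^{-\sqrt r}\le\delta\le r^{-C_0}$, the choice $k=\lfloor\log(1/\delta)/(C_0\log r)\rfloor$ gives $d\ge\delta^{-1/(4C_0)}$. In this range a lift pays polynomially in $1/\delta$, whereas repeated Cauchy trials pay logarithmically. 2) The theorem says nothing when $\delta$ is constant. Our hard instances do become easy in that regime (Section 4.6), and we leave it open for general subspaces.

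The theorem also limits three other ways of avoiding the linear programs.

**Corollary 6.** *Let $r,D,k,\eta,\delta$ be as in Theorem 3, and let $0<\gamma\le1$. In each part, assume that the maps are Borel and independent of the input, and that the stated guarantee holds for all well-conditioned $\eta$-separated triples.*

1. *(Least squares.) Random maps send queries to points of $\mathbb R^d$ and subspaces to affine subspaces of $\mathbb R^d$, and Euclidean distance gives the correct strict order with probability at least $1-\delta$. Then $\binom{d+2}{2}\ge(r/k)^k$.*
2. *(Hashing.) Random maps $h,h'$ into a countable set satisfy $\mathbb P[h(q)=h'(\mathcal S)]\ge\mathbb P[h(q)=h'(\mathcal S')]+\gamma$. Then $\gamma^2=O\big((k/r)^k\,k\log r\big)$.*
3. *(Approximate point search.) Deterministic maps $\varphi,\psi$ into $\ell^1$ or $\ell^2$, of any dimension, satisfy $\|\varphi(q)-\psi(\mathcal S')\|>(1+\gamma)\|\varphi(q)-\psi(\mathcal S)\|$. Then the same bound on $\gamma$ holds.*

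For a fixed gap, the advantage of any hash family is therefore at most $\exp(-\Omega(r/\log r))$. In the Euclidean problem, hashing $qq^\top$ and $\Pi_{\mathcal S}$ with a random hyperplane has advantage $r^{-O(1)}$ on well-conditioned triples.

**Idea of the Analysis.** The query holds a unit vector $x$, and the two subspaces hold a rotation $U$. The two distances are multiples of the $\ell^1$ norms of two blocks $\tau=(\tau_1,\tau_2)$ of $Ux$. We normalize the difference of the scores to a number $M\in[-1,1]$ and study

$$G(\tau)=\mathbb E[M\mid\tau],\qquad F(\tau)=\mathbb E[M^2\mid\tau].$$

Averaging over rotations gives both functions accurate Taylor approximations, however irregular the lift is. Two conflicting facts follow.

- If $d$ is small, $F$ is at least about $1/d$ at a typical radius, so it cannot vanish to high order at the origin. Neither can $G$, since $M\ge M^2$ whenever $M\ge0$.
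- No nonzero polynomial of low degree can compare two $\ell^1$ norms, even with gap $\eta$. So $G$ must nearly vanish to high order at the origin.

## 3 Related Work

The full version [17] of the work of Sun, Zhang and Wright gives a lower bound for linear projections that is linear in $r$ and logarithmic in $n$. It concerns the size of the projected regression problems. In the Euclidean setting, Xie, Yu and Liu [18] show that exact liftings of point-to-line distance need quadratic dimension. We know of no earlier superpolynomial lower bound for Problem 2.

Barvinok and Veomett [2] asked whether Barvinok's degree bound for approximating norms is optimal. Li [13] recently showed that its order is optimal, even among all nonnegative forms, with the cross-polytope as the example. This is the closest geometric result. A degree bound does not by itself limit arbitrary features, since any single norm is one feature. Our argument also needs to handle inhomogeneous polynomials that change sign. For those we use moment matching, an idea from the estimation of $\ell^1$ norms in noise [6, 11].

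Problem 2 is a question about the sign-rank of a partial matrix. The normalization we use is Forster's [8], with the passage to a heavy subspace taken from [7]. Deriving sign-rank bounds from polynomial degree follows Razborov and Sherstov [14]. That method, developed further in [15] and for gap problems in [5], constructs a dual witness with substantial mass on most inputs. Here we instead control the order of vanishing of $F$. Our use of spherical harmonics to analyze averages over subspheres is in the spirit of Klartag and Regev [10].

## 4 Detailed Verification

Throughout, $c,C>0$ are absolute constants that may change between occurrences, and $|\cdot|$ is the Euclidean norm. We repeatedly use Chebyshev's growth inequality: a real polynomial $\phi$ of degree at most $N$ satisfies

$$|\phi(y)|\le(2|y|)^N\max_{[-1,1]}|\phi|\qquad(y\in\mathbb R,\ |y|\ge1). \tag{2}$$

### 4.1 The Instances

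Let $m=\lfloor r/4\rfloor$. We work in $\mathbb R^r\times\mathbb R^m$, padding with zeros up to dimension $D$. For $U\in O(r)$, let $A_1,A_2$ be its first two blocks of $m$ rows. For $x\in S^{r-1}$, set

$$q_x=(x,0),\qquad \mathcal S_i(U)=\{(w,B_iw):w\in\mathbb R^r\},\qquad B_1=\frac{A_1}{2\eta\sqrt m},\quad B_2=\frac{A_2}{\sqrt m}.$$

Since $\|B_iv\|_1\le|v|\le\|v\|_1$ for all $v$, we have $\|x-w\|_1+\|B_iw\|_1\ge\|B_ix\|_1$, with equality at $w=x$. Writing $\tau=(\tau_1,\tau_2)=(A_1x,A_2x)$, we obtain

$$\operatorname{dist}(q_x,\mathcal S_1(U))=\frac{\|\tau_1\|_1}{2\eta\sqrt m},\qquad \operatorname{dist}(q_x,\mathcal S_2(U))=\frac{\|\tau_2\|_1}{\sqrt m}. \tag{3}$$

Given $\tau\in\mathbb R^{2m}$ with $|\tau|<1$, we generate an instance with this value of $\tau$ as follows. Take $U$ Haar distributed, take an independent uniform $\omega\in S^{r-2m-1}$, and put

$$z_\tau=\big(\tau,\sqrt{1-|\tau|^2}\,\omega\big),\qquad x=U^\top z_\tau.$$

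Write $\mathbb E_\tau$ for expectation over $U$, $\omega$ and the seed. If $\tau$ is itself distributed as the first $2m$ coordinates of a uniform unit vector in $\mathbb R^r$, then $x$ is uniform and independent of $U$.

### 4.2 Normalizing the Scores

Let $\Delta(U,x)=\langle f(q_x),\,g(\mathcal S_2(U))-g(\mathcal S_1(U))\rangle$.

**Lemma 7.** *For each seed there are vectors $a(U),b(x)\in\mathbb R^{d+1}$ of length at most one such that $M=\langle a(U),b(x)\rangle$ is either zero or has the sign of $\Delta$. For every $U$ and uniform $x$,*

$$\mathbb E_xM^2+\mathbb P_x[\Delta=0]\ge\frac1{d+1}.$$

*Proof.* We use the following form of Forster's theorem, valid for general measures [4]. Suppose a random nonzero vector $y$ in a Euclidean space $V$ satisfies $\mathbb P[y\in W]<\dim W/\dim V$ for every subspace $0\ne W\subsetneq V$. Then for some invertible $T$ on $V$, the vector $Ty/|Ty|$ has second moment matrix $I_V/\dim V$.

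Put $y(x)=(f(q_x),1)$ and $v(U)=(g(\mathcal S_2(U))-g(\mathcal S_1(U)),0)$. Among nonzero subspaces $V\subset\mathbb R^{d+1}$ with $\mathbb P[y\in V]\ge\dim V/(d+1)$, choose one of least dimension. The whole space qualifies, so one exists. By minimality, the law of $y$ conditioned on $y\in V$ satisfies the hypothesis above. Let $T$ be the resulting map.

Set $b=Ty/|Ty|$ when $y\in V$, and $b=0$ otherwise. Let $a$ be $T^{-\top}\Pi_Vv$ scaled to unit length, or zero if that vector vanishes. The sign property is immediate. If $a(U)\ne0$, then $\mathbb E_xM^2=\mathbb P[y\in V]/\dim V\ge1/(d+1)$. If $a(U)=0$, then $\Delta=0$ whenever $y\in V$, an event of probability at least $1/(d+1)$. ∎

The conditions on $(V,T)$ are Borel in the seed, so the Jankov–von Neumann selection theorem lets us choose them measurably.

### 4.3 Smoothing by Rotations

**Lemma 8.** *Let $a(U),b(x)$ be measurable maps into a Euclidean unit ball, possibly depending on the seed. Put $H(\tau)=\mathbb E_\tau\langle a(U),b(x)\rangle$ and $\bar H(\lambda)=\mathbb E_\theta H(\lambda\theta)$, where $\theta$ is uniform on $S^{2m-1}$. For each integer $1\le N\le cr$ there are polynomials $P,Q$ of degree less than $N$ such that*

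$$|H(\tau)-P(\tau)|\le(C|\tau|)^N\qquad(|\tau|\le0.8), \tag{4}$$

$$|\bar H(\lambda)-Q(\lambda)|\le(CN/r)^{N/8}\lambda^N\qquad(0\le\lambda\le0.8). \tag{5}$$

*Proof.* **Harmonic expansion.** Let $\Gamma_j$ be the Gegenbauer polynomial of degree $j$ for $S^{r-1}$, normalized by $\Gamma_j(1)=1$. If $Y$ is a spherical harmonic of degree $j$ and $Y'$ is any spherical harmonic, the Funk–Hecke formula gives

$$\mathbb E_U\,Y(U^\top z)Y'(U^\top z')=\Gamma_j(\langle z,z'\rangle)\,\langle Y,Y'\rangle_{L^2}. \tag{6}$$

Let $V_j\subset L^2(O(r))$ be spanned by the functions $U\mapsto Y(U^\top z)$ with $Y$ of degree $j$ and $z\in S^{r-1}$. By (6), these spaces are mutually orthogonal.

Working coordinatewise, let $b_j$ be the degree-$j$ harmonic component of $b$, and let $a_j$ be the projection of $a$ onto $V_j$. Put $w_j=\|a_j\|_{L^2}\|b_j\|_{L^2}$, where the norms also average over the seed. Then $\sum_jw_j\le1$.

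Set $H_j(\tau)=\mathbb E_\tau\langle a(U),b_j(x)\rangle$. Under $\mathbb E_\tau$ the marginal law of $x$ is uniform, so $H=\sum_jH_j$ pointwise. Each $H_j$ is a polynomial in $\tau$ of degree at most $j$, because odd powers of $\omega$ average to zero.

We treat two cases together: $\theta$ is either a fixed unit vector or a uniform one. In either case, $\phi_j(\lambda)=\mathbb E_\theta H_j(\lambda\theta)$ is a polynomial of degree at most $j$. Replacing $a$ by $a_j$ and applying Cauchy–Schwarz and (6) gives

$$|\phi_j(\lambda)|\le w_j\big(\mathbb E\,\Gamma_j(s)\big)^{1/2},\qquad s=\lambda^2\langle\theta,\theta'\rangle+(1-\lambda^2)\langle\omega,\omega'\rangle, \tag{7}$$

where primes denote independent copies.

**Decay in $j$.** Laplace's integral formula states that $\Gamma_j(s)=\mathbb E_v(s+i\sqrt{1-s^2}\,v)^j$, where $v$ is a coordinate of a uniform point of $S^{r-2}$. Hence $|\Gamma_j(s)|\le\mathbb E_v\xi^{j/2}$, where $\xi=s^2+(1-s^2)v^2\in[0,1]$.

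Let $|\lambda|\le0.9$. Since $1-|s|\ge(1-\lambda^2)(1-|\langle\omega,\omega'\rangle|)$,

$$1-\xi=(1-s^2)(1-v^2)\ge\tfrac1{11}\big(1-\langle\omega,\omega'\rangle^2\big)(1-v^2).$$

For a coordinate $v_0$ of a uniform unit vector in $\mathbb R^{n_0}$, the beta integral gives

$$\mathbb E(1-v_0^2)^{-t}=\prod_{i=1}^t\frac{n_0-2i}{n_0-1-2i}\le2^t\qquad(n_0\ge2t+2).$$

Thus $\mathbb E(1-\xi)^{-4N}\le C^N$ when $N\le cr$. For $j\ge N$,

$$\xi^{j/2}\le\xi^{N/4}e^{-j(1-\xi)/4}\le\xi^{N/4}\Big(\frac{8N}{j(1-\xi)}\Big)^{2N}.$$

Substituting in (7) and using Cauchy–Schwarz again yields

$$\max_{|\lambda|\le0.9}|\phi_j(\lambda)|\le w_j(CN/j)^N\chi,\qquad \chi=\max_{|\lambda|\le0.9}\big(\mathbb E\,\xi^{N/2}\big)^{1/4}. \tag{8}$$

In both cases $\chi\le1$. When $\theta$ is uniform, use $\sqrt\xi\le|\langle\theta,\theta'\rangle|+|\langle\omega,\omega'\rangle|+|v|$. Each of these three terms has $N$th moment at most $(CN/r)^{N/2}$, so in that case $\chi\le(CN/r)^{N/8}$.

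**Taylor remainders.** A polynomial $\phi$ of degree at most $j$, where $j\ge N$, satisfies

$$\max_{[-0.8,0.8]}\frac{|\phi^{(N)}|}{N!}\le(Cj/N)^N\max_{[-0.9,0.9]}|\phi|. \tag{9}$$

Indeed, the Bernstein–Walsh inequality gives $|\phi(\zeta)|\le e^{Cj|\operatorname{Im}\zeta|}\max_{[-0.9,0.9]}|\phi|$ when $|\operatorname{Re}\zeta|\le0.85$. Cauchy's estimate on circles of radius $N/(20j)$ then gives (9).

By (8) and (9), for $|\lambda|\le0.8$, the polynomial $\phi_j$ differs from its Taylor polynomial of degree $N-1$ at zero by at most $w_jC^N\chi|\lambda|^N$. For $j<N$ the difference is zero. Taking $\theta$ fixed, this bounds the Taylor remainder of $H_j$ along every ray.

The remainders are absolutely summable over $j$, and $\sum_jH_j$ converges. Hence the sum of the Taylor polynomials converges pointwise on the ball of radius $0.8$, and its limit is a polynomial of degree less than $N$. The fixed case gives (4), and the uniform case gives (5). ∎

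### 4.4 Polynomials Cannot Compare Two ℓ¹ Norms

We first construct two scalar distributions that polynomials of low degree cannot distinguish.

**Lemma 9.** *There is an absolute constant $K\ge1$ with the following property. Let $N\ge1$ be an integer, $\Lambda=\log(8N)$, $0<u\le1/\Lambda$ and $\alpha=u^2\Lambda$. There are probability measures $\nu_0,\nu_1$ on $[-N,N]$ whose moments agree up to degree $N$ and which satisfy*

$$\int e^{|y|}\,d\nu_0\le1+K\alpha,\qquad \nu_1(\{-u,u\})\ge1/K.$$

*Proof.* Put $W(y)=\alpha+e^{|y|}-1$. We claim that every real polynomial $\phi$ of degree at most $N$ with $|\phi|\le W$ on $[-N,N]$ satisfies

$$\tfrac12|\phi(u)+\phi(-u)|\le K\alpha. \tag{10}$$

We may assume that $\phi$ is even. Note that $\alpha\le1/\Lambda\le1/2$. For $|y|\le N$,

$$|\phi(y)|\le(\alpha+|y|)e^{|y|}\le\sqrt2\,|y+i/\Lambda|\,e^{|y|}.$$

For $|y|>N$, inequality (2) gives $|\phi(y)|\le(2e|y|/N)^N$. So the rational function $R(\zeta)=\phi(\zeta)/(\sqrt2(\zeta+i/\Lambda))$ satisfies $\log|R|\le\Psi$ on the real line, where

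$$\Psi(y)=\begin{cases}|y|,&|y|\le N,\\ N\log(2e|y|/N),&|y|>N.\end{cases}$$

Direct integration gives $\int_{|y|>1}\Psi(y)y^{-2}\,dy=2\log(2N)+4\le4\Lambda$.

Take $\zeta$ in the upper half-plane with $|\zeta|\le1/\Lambda$. Its Poisson kernel is at most $4/(\pi\Lambda y^2)$ for $|y|>1$. As $R$ has no pole in the closed upper half-plane, the Poisson inequality gives $\log|R(\zeta)|\le1+16/\pi<7$. By conjugation and continuity, $|\phi|\le3e^7/\Lambda$ on the whole disc $|\zeta|\le1/\Lambda$.

The function $\phi-\phi(0)$ vanishes to second order at zero. By Schwarz's lemma,

$$|\phi(u)-\phi(0)|\le\frac{6e^7}{\Lambda}(u\Lambda)^2=6e^7\alpha.$$

Since $|\phi(0)|\le\alpha$, this proves (10) with $K=1+6e^7$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-N,N]$ such that

$$\int\phi\,d\sigma=\tfrac12\big(\phi(u)+\phi(-u)\big)\quad(\deg\phi\le N),\qquad \int W\,d|\sigma|\le K\alpha.$$

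Its total mass is one. Because $W\ge\alpha$, its total variation is at most $K$. Thus the mass $Z$ of its positive part $\sigma_+$ lies in $[1,K]$. Let $\mu_u$ be uniform on $\{-u,u\}$. Then $\nu_0=\sigma_+/Z$ and $\nu_1=(\sigma_-+\mu_u)/Z$ have the required properties. ∎

For $t=(t_1,t_2)\in\mathbb R^m\times\mathbb R^m$, define

$$E_+=\big\{t:\ \|t\|_1\le3m,\ \ \|t_2\|_1\ge\max(1,\eta\|t_1\|_1)\big\},$$

and define $E_-$ by exchanging $t_1$ and $t_2$.

**Lemma 10.** *Let $N\ge1$ and $\varepsilon\ge0$, and suppose $m\ge C\eta^2N\log(8N)$. If a polynomial $p$ of degree at most $N$ satisfies $p\ge-\varepsilon$ on $E_+$ and $p\le\varepsilon$ on $E_-$, then*

$$\|p\|:=\max_{\|t\|_1\le1}|p(t)|\le2\cdot6^N\varepsilon.$$

*Proof.* Apply Lemma 9 with $u=1/(16K^2\eta\Lambda)$, and put

$$B=K\alpha m=\frac{m}{256K^3\eta^2\Lambda}.$$

Then $um/(2K)=8\eta B$. The hypothesis makes $B/N$ as large a constant as we wish, and in particular $B\ge4N$.

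Let $X,X',Y\in\mathbb R^m$ be independent, where $BX$ and $BX'$ have law $\nu_0^{\otimes m}$ and $BY$ has law $\nu_1^{\otimes m}$. These three vectors have the same moments up to degree $N$, and each has $\ell^1$ norm at most $m$. Independence of the coordinates and Chernoff's bound give

$$\mathbb Ee^{B\|X\|_1}\le e^B,\qquad \mathbb P\big[\|Y\|_1<8\eta\big]\le e^{-m/(8K)}. \tag{11}$$

Let $t_\star$ attain $\|p\|$. By moment matching,

$$\phi(\lambda):=\mathbb E\,p\big(t_\star+\lambda(X,Y)\big)=\mathbb E\,p\big(t_\star+\lambda(Y,X)\big).$$

This is a polynomial of degree at most $N$ with $|\phi(0)|=\|p\|$. Applying (2) on lines through the origin gives $|p(t)|\le\|p\|\,(2\max(1,\|t\|_1))^N$.

Fix $\lambda\in[1/2,1]$ and split the first expectation over three events.

*(i) $\|X\|_1>2$.* This event does not involve $Y$, so we may replace $Y$ by $X'$ without changing its contribution. Since $(1+y)^N\le e^{By/4}$ for $y\ge0$, (11) bounds the absolute value of that contribution by

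$$\|p\|\,2^N\;\mathbb Ee^{B\|X'\|_1/4}\;\mathbb E\big[e^{B\|X\|_1/4};\ \|X\|_1>2\big]\le\|p\|\,2^Ne^{B/4}e^{-B/2}.$$

*(ii) $\|X\|_1\le2$ and $\|Y\|_1<8\eta$.* The argument of $p$ has $\ell^1$ norm at most $11\eta$. The contribution is at most $\|p\|(22\eta)^Ne^{-m/(8K)}$ in absolute value.

*(iii) $\|X\|_1\le2$ and $\|Y\|_1\ge8\eta$.* The first block of the argument has norm at most $3$, and the second has norm at least $4\eta-1\ge3\eta$. The total norm is at most $3m$. The argument therefore lies in $E_+$, and the contribution is at least $-\varepsilon$.

By the hypothesis on $m$, the bounds in (i) and (ii) sum to at most $\frac126^{-N}\|p\|$. Hence $\phi(\lambda)\ge-\varepsilon-\frac126^{-N}\|p\|$. The second expression for $\phi$, together with $E_-$, gives the matching upper bound. Extrapolating from $[1/2,1]$ to zero by (2),

$$\|p\|=|\phi(0)|\le6^N\varepsilon+\tfrac12\|p\|.\qquad∎$$

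### 4.5 Proof of Theorem 3

Set $\beta=(k/r)^k$, $L=32k$ and $N=9L$. Suppose for contradiction that $d<1/\beta$, so that $1/(d+1)\ge\beta/2$.

We take $C_0$ sufficiently large. Then $r$ and $r/k$ exceed any prescribed constant, $\eta\le\sqrt r$, and Lemmas 8 and 10 apply at degrees $L$ and $N$. Also $k\log r/r$ is smaller than any prescribed constant, as one sees by treating $k\le\sqrt r$ and $k>\sqrt r$ separately. In particular, $\delta$ and each term $e^{-cr}$ below are at most $r^{-2N}$.

Take $M$ from Lemma 7, and put $G(\tau)=\mathbb E_\tau M$ and $F(\tau)=\mathbb E_\tau M^2$. Lemma 8 applies to both, since $M^2=\langle a\otimes a,b\otimes b\rangle$.

Let $\Theta=\{\theta\in S^{2m-1}:\|\theta_1\|_1\le2\|\theta_2\|_1\}$. Representing $\theta$ as a normalized Gaussian vector shows that $\Theta$ has measure at least $1-e^{-cr}$. On $\Theta$ we have $\|\theta_2\|_1\ge1/3$, and always $\|q_x\|_1\le\sqrt r$. So by (3), if $\tau=\lambda\theta$ with $\theta\in\Theta$ and $r^{-6}/2\le\lambda<1$, the triple $(q_x,\mathcal S_1,\mathcal S_2)$ is $\eta$-separated and well-conditioned. For such $\tau$, we have $\Delta>0$ with probability at least $1-\delta$, and hence

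$$G(\tau)\ge F(\tau)-2\delta. \tag{12}$$

**Step 1: $F$ is not small at a typical radius.** Let $U$ and $x$ be independent and uniform. Then $\tau=\lambda\theta$ with $\theta$ uniform and independent of $\lambda$. Since $\mathbb E\lambda^2=2m/r$ is close to $1/2$, concentration on the sphere gives $\lambda\in[0.6,0.8]$ except with probability $e^{-cr}$.

Thus $\mathbb P[\Delta=0]\le\delta+2e^{-cr}$, and Lemma 7 gives $\mathbb E\bar F(\lambda)\ge\beta/2-\delta-2e^{-cr}$. As $\bar F\le1$ and $\beta\ge r^{-k}$, some $\lambda_0\in[0.6,0.8]$ has $\bar F(\lambda_0)\ge\beta/3$.

**Step 2: $G$ is not too small near the origin.** We have $(CL/r)^{L/8}\le(k/r)^{L/16}=\beta^2$. So (5) provides a polynomial $Q$ of degree less than $L$ with

$$|\bar F(\lambda)-Q(\lambda)|\le\beta^2\lambda^L\qquad(0\le\lambda\le0.8).$$

In particular, $Q(\lambda_0)\ge\beta/4$.

Put $\rho=r^{-6}$. By (2), rescaled to the interval $[\rho/2,\rho]$, some $\lambda_1$ in that interval satisfies $|Q(\lambda_1)|\ge(\beta/4)(\rho/8)^L$. Since $r/k$ is large, $\beta\le8^{-L-1}$, so the error $\beta^2\rho^L$ is at most half of this lower bound. As $\bar F\ge0$,

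$$\bar F(\lambda_1)\ge(\beta/8)(\rho/8)^L\ge r^{-8L}.$$

Therefore some $\theta\in\Theta$ has $F(\lambda_1\theta)\ge r^{-8L}-e^{-cr}$. Writing $\tau_\star=\lambda_1\theta$, inequality (12) gives

$$G(\tau_\star)\ge\tfrac12r^{-8L},\qquad|\tau_\star|\le r^{-6}. \tag{13}$$

**Step 3: $G$ is very small near the origin.** Change variables to $t=r^4(\tau_1,2\eta\tau_2)$. By (3), the two distances are $\|t_i\|_1/(2\eta\sqrt m\,r^4)$. On $E_+$ and $E_-$ they differ by a factor at least $\eta$, and the larger is at least $r^{-5}$. The corresponding triples are well-conditioned, so $G\ge-\delta$ on $E_+$ and $G\le\delta$ on $E_-$.

If $\|t\|_1\le3m$, then $|\tau|\le r^{-3}$. By (4), on this ball $G$ is within $(Cr^{-3})^N\le r^{-2N}$ of a polynomial $p(t)$ of degree less than $N$. Lemma 10, with $\varepsilon=2r^{-2N}$, now gives

$$|G|\le5\cdot6^Nr^{-2N}\le r^{-N}=r^{-9L}\qquad\text{whenever }\|t\|_1\le1.$$

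The point $\tau_\star$ has $\|t\|_1\le r^4\cdot2\eta\sqrt r\cdot r^{-6}\le1$. This contradicts (13). ∎

### 4.6 The Upper Bound and the Consequences

*Proof of Proposition 4.* Barvinok's theorem, in the form of [2, Theorem 2.2], states the following. For every norm on a space of dimension at most $D$ and every integer $j\ge1$, there is a nonnegative form $p$ of degree $2j$ with

$$p^{1/2j}\le\|\cdot\|\le\binom{D+j-1}{j}^{1/2j}p^{1/2j}.$$

Apply it to the quotient norm on $\mathbb R^D/\mathcal S$ and pull the form back to $\mathbb R^D$, obtaining $p_{\mathcal S}$. The construction uses a John ellipsoid and is Borel in $\mathcal S$. With $j=\lceil9D/\eta^2\rceil$ and $\eta\ge2$,

$$\binom{D+j-1}{j}^{1/j}\le e(1+D/j)\le e\big(\tfrac14+\tfrac19\big)\eta^2<\eta^2.$$

Hence $p_{\mathcal S}(q)<p_{\mathcal S'}(q)$ for every $\eta$-separated triple. Let $f(q)$ list the monomials of degree $2j$, and let $g(\mathcal S)$ list the coefficients of $p_{\mathcal S}$. The dimension is $\binom{D+2j-1}{2j}\le(e(1+D/j))^{2j}\le\eta^{4j}$. ∎

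*Proof of Corollary 5.* For the lower bound, take $k=\lfloor\kappa/(C_0\log\kappa)\rfloor$ in Theorem 3 and use $r/k\ge\eta^2$. The upper bound is Proposition 4.

If $\eta\ge c'\sqrt r$ for a fixed $c'>0$, then Proposition 4 at gap $c'\sqrt r$ gives polynomial dimension. If $\eta/\sqrt r\to0$ along a subsequence, then every fixed $k$ is eventually admissible along it. In that case $d_\star\ge(r/k)^k$ rules out any polynomial bound. ∎

*Proof of Corollary 6.* In each case we construct a lift and apply Theorem 3. In parts 2 and 3, take $\delta=r^{-C_0k}$.

1. The squared Euclidean distance to an affine subspace of $\mathbb R^d$ is a polynomial of degree at most two. Its monomials and coefficients form a lift of dimension $\binom{d+2}{2}$.

2. Draw $d$ independent hash pairs $(h_i,h_i')$, and give every bucket an independent random sign $\epsilon_i(\cdot)$. Set $f_i(q)=\epsilon_i(h_i(q))$ and $g_i(\mathcal S)=-\epsilon_i(h_i'(\mathcal S))$. The score difference is a sum of $d$ independent variables in $[-2,2]$, each with mean at least $\gamma$. By Hoeffding's inequality, the failure probability is at most $e^{-d\gamma^2/8}$. Thus there is a lift with $d=O(\gamma^{-2}k\log r)$.

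3. For a Hilbert space target, apply a Gaussian projection $J$ with $O(\gamma^{-2}k\log r)$ rows. It preserves the order of the two distances with probability at least $1-\delta$. Then use $f=(J\varphi,1)$ and $g=(-2J\psi,|J\psi|^2)$. For an $\ell^1$ target, first replace each coordinate $y$ by the signed indicator of the interval between $0$ and $y$. This turns $\ell^1$ distances into squared Hilbert distances, and changes $\gamma$ by at most a constant factor. ∎

**The Role of the Failure Probability.** Some restriction on $\delta$ is unavoidable for the instances of Section 4.1. Draw independent standard Cauchy vectors $c_1,\dots,c_T\in\mathbb R^m$, and give $\mathcal S_i(U)$ the score $\prod_{j\le T}\langle c_j,B_ix\rangle^2$. This is a power of the geometric mean estimator of [12]. By stability, it is distributed as $\operatorname{dist}(q_x,\mathcal S_i)^{2T}$ times a product of $T$ squared independent standard Cauchy variables.

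The logarithm of the absolute value of such a variable has mean zero and exponential tails. So for fixed $\eta$, taking $T=O(\log(2/\delta))$ orders a separated pair correctly with probability at least $1-\delta$. The score is a form of degree $2T$ in $x$, which gives these instances a lift of dimension $r^{O(\log(2/\delta))}$. A superpolynomial lower bound at constant failure probability, if one holds, will need different instances.
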